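\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A\ignorespaces}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tx}{\mathrm{T}_x}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}
\newcommand{\grad}{\operatorname{grad}}
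\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Arg}{\operatorname{Arg}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The limits of metric design]{The Limits of Metric Design in the
Riemannian Landing Method:\\ the price of the Armijo condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Riemannian landing method of Goyens and Feppon finds an $\eps$-KKT point of
a regular equality-constrained problem in $O(\eps^{-2})$ iterations with any
uniformly elliptic metric. We determine how much the best metric can save.
Suppose that the operator $H$ in the normal step has its spectrum in a fixed
positive interval. On an explicit problem with a linear objective, quadratic
constraints and $O(\log(1/\eps))$ variables, every metric then needs
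$\Omega(\eps^{-1}+\eta\eps^{-2})$ iterations, where $\eta$ is the Armijo
constant. The metric may be arbitrarily ill-conditioned and may depend on the
solution. For a least-squares problem on the orthogonal group, we prove an
$\Omega(\eps^{-2}/\log(1/\eps))$ bound for all metrics and all $H$, when $\eta$
and a bound on the penalty parameter are fixed.

The first bound is sharp. On every regular problem with a suitably scaled
objective, started at a small fixed nonzero infeasibility, some
problem-dependent metric attains it. If second derivatives are also Lipschitz, a
metric computed from them, from $\eps$ and from the problem constants needs
$O(\eps^{-3/2}+\eta\eps^{-2})$ iterations, without retractions or second-order
corrections.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Landing methods handle nonlinear equality constraints by straight steps in the
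ambient space, and reach feasibility only in the limit \citep{AP22}. For the
problem
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\calE} f(x)\quad\text{subject to}\quad c(x)=0,
\end{equation}
where $c\colon\calE\to\calF$ maps one Euclidean space to another, \citet{GF26}
study the iteration
\begin{subequations}\label{eq:landing}
\begin{align}
x_{k+1}&=x_k+\alpha_k\,(d_T(x_k)+d_N(x_k)),\\
d_T(x)&=-\grad^g_{\M_x}f(x),\\
d_N(x)&=-\DD c(x)^{\dagger,g}H(x)c(x).
\end{align}
\end{subequations}
Here $\M_x$ is the level set of $c$ through $x$. The gradient and the
pseudoinverse are taken in a Riemannian metric $g$, and $H(x)$ is a symmetric
positive definite operator on $\calF$. The case $H=\Id$ is Sequential Quadratic
Programming (SQP).

Goyens and Feppon show how to design $g$ from a field of oblique projectors, so
as to obtain closed-form steps or local quadratic convergence. They also select
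$\alpha_k$ by an Armijo test with constant $\eta$ on the merit function
$f+\mu\norm{c}$. Their analysis gives an $\eps$-KKT point in $O(\eps^{-2})$
iterations when $g$ and $H$ are uniformly elliptic.

Can metric design improve this global rate? Without constraints it can. A
cubically regularized Newton step is a gradient step in a suitable metric, it
passes the Armijo test if the regularization is large enough, and it gives
$O(\eps^{-3/2})$ for Lipschitz Hessians \citep{NP06}. We show that with curved
constraints the answer is decided by $\eta$.

The mechanism is as follows. A straight step of length $r$ creates an
infeasibility of order $r^2$. At the next iteration, the Armijo test requires
the merit function to fall by a fraction $\eta$ of that amount. If the objective
has slope $\eps$ along the constraints, it supplies only $\eps r$ per step.
Steps much longer than $\eps/\eta$ therefore cannot be sustained, whatever their
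direction.

\subsection*{Contributions}\leavevmode

\textbf{(i) A lower bound for all metrics.}
Fix positive bounds on the spectrum of $H$. We give a problem with a linear
objective and quadratic constraints, in dimension $O(\log(1/\eps))$, on which
every metric needs
\begin{equation}\label{eq:rate}
\Omega\bigl(\eps^{-1}+\eta\,\eps^{-2}\bigr)
\end{equation}
iterations (Theorem~\ref{thm:lower}). Its Lipschitz and constraint qualification
constants are absolute. The metric may be chosen with complete knowledge of the
problem. With this line search and a fixed $\eta$, no Hessian approximation thus
gives SQP a worst-case exponent below $2$.

\medskip
\textbf{(ii) Metrics that attain the bound.}
Assume that the problem is regular, that $f$ is scaled so that the multipliers
are small, and that $\norm{c(x_0)}$ is a small positive constant. Then some
problem-dependent pair $(g,H)$ with $\frac12\Id\preceq H\preceq3\,\Id$ attains
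\eqref{eq:rate}, uniformly in $\eta$ (Corollary~\ref{cor:minimax}). For
Lipschitz second derivatives and known problem constants, an explicit pair gives
$O(\eps^{-3/2}+\eta\eps^{-2})$ (Theorem~\ref{thm:newton}). This is optimal among
all metrics when $\eta\ge\sqrt\eps$. Both designs over-relax the normal step, so
that the iterates bounce across the feasible set and land at the last iteration.

\medskip
\textbf{(iii) Orthogonality constraints.}
Fix $\eta$ and an upper bound on the penalty parameter. For a strongly convex
quadratic on the orthogonal matrices of order $O(\log(1/\eps))$, every pair
$(g,H)$ that respects this bound needs $\Omega(\eps^{-2}/\log(1/\eps))$
iterations (Theorem~\ref{thm:orth}).

\subsection*{Contents}
Section~\ref{sec:history} discusses earlier work, and Section~\ref{sec:notation}
recalls the algorithm. Sections~\ref{sec:lower}, \ref{sec:upper}
and~\ref{sec:orth} prove (i), (ii) and (iii) in turn.

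\section{Historical developments of related complexity bounds}
\label{sec:history}

\citet{Mar78} observed that an exact penalty function can reject the unit SQP
step arbitrarily close to a solution. The classical remedies are second-order
corrections \citep{Fle82} and nonmonotone acceptance rules \citep{CPLP82}. Our
lower bounds come from the same mismatch between straight steps and curved
constraints. They concern the global iteration count, and they hold for all
metrics at once.

For line-search SQP, \citet{COR24} proved the rate $O(\eps^{-2})$.
\citet{GF26} obtained it for \eqref{eq:landing}, and \citet{SR26} for inexact
steps with indefinite Hessians. The rate $O(\eps^{-3/2})$ was reached by
two-phase methods \citep{CGT13,CRS18}. Recently, \citet{DO26} reached it with an
exact penalty function, using cubic regularization and second-order corrections.
This is the closest result to Theorem~\ref{thm:newton}. Unlike that theorem, it
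is adaptive and also gives second-order stationarity. For landing on the Stiefel
manifold, \citet{XGA26} developed a second-order method with fast local
convergence.

Turning to lower bounds, \citet{CGT10} showed that steepest descent and Newton's
method can need essentially $\eps^{-2}$ iterations, on examples built for each
method. \citet{CDHS20} proved oracle lower bounds of order $\eps^{-2}$ for
Lipschitz gradients and $\eps^{-3/2}$ for Lipschitz Hessians. \citet{HMT26}
showed that deterministic methods can need $\eps^{-2}$ projections onto an
unknown convex set, even for a quadratic objective. These results do not
restrict a metric that is chosen with knowledge of the problem.

\bigskip
\noindent\textbf{Links with long valleys and trust regions}

\medskip\noindent
The closest geometric lower bound that we know is due to \citet{Jar13}. He
proved that piecewise linear descent paths for Nesterov's Chebyshev--Rosenbrock
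function need exponentially many segments. The valley of that function is
$x_{j+1}=2x_j^2-1$, and our examples use its complex form $z_{j+1}=z_j^2$. This
gives a curve of length about $2^n$. The further factor $\eta2^n$ in our bounds
comes from the line search.

The tangent step in Theorem~\ref{thm:newton} solves a regularized trust-region
subproblem, a device used without constraints by \citet{CRRW21}. Its analysis
uses the Lagrangian with least-squares multipliers, as in \citet{Fle70}.

\section{The landing algorithm and notation}\label{sec:notation}

Norms, adjoints, gradients and pseudoinverses are Euclidean unless they carry
the symbol $g$. Let $\M=c^{-1}(0)$ and $\Tx=\ker\DD c(x)$. Where $\DD c(x)$ is
onto, we write
\[
\nabla f(x)=\grad f(x)+\DD c(x)^*\lambda(x),\qquad \grad f(x)\in\Tx,\qquad
\lambda(x)=(\DD c(x)^\dagger)^*\nabla f(x).
\]
The point $x$ is \emph{$\eps$-KKT} if $\norm{\grad f(x)}\le\eps$ and
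$\norm{c(x)}\le\eps$. This notion does not depend on $g$. At such a point,
\begin{equation}\label{eq:test}
|\DD f(x)v|\le\eps\norm v+\norm{\lambda(x)}\,\norm{\DD c(x)v}
\qquad\text{for all }v\in\calE.
\end{equation}

The merit function is $\phi_\mu=f+\mu\norm c$. Its derivative along
$d=d_T+d_N$ is
\begin{equation}\label{eq:Dphi}
\DD\phi_\mu(x)d=\DD f(x)d-\mu\,\frac{\inner{c(x)}{H(x)c(x)}}{\norm{c(x)}},
\end{equation}
where the last term is zero if $c(x)=0$. We abbreviate $c_k=c(x_k)$,
$H_k=H(x_k)$ and $s_k=x_{k+1}-x_k$.

\begin{algo}[{\citealp[Section 6]{GF26}}]\label{algo}
The parameters are $\eta\in(0,\frac12)$, $\beta\in(0,1)$ and $\rho>0$, with
$H\succ2\rho\,\Id$. Set $\mu_{-1}=1$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $d_k=d_T(x_k)+d_N(x_k)$.
\item Set $\mu_k=\max\{\mu_{k-1},\,\DD f(x_k)d_N(x_k)/(\rho\norm{c_k})\}$, or
$\mu_k=\mu_{k-1}$ if $c_k=0$.
\item Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest number in
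$\{1,\beta,\beta^2,\dots\}$ such that
\begin{equation}\label{eq:armijo}
\phi_{\mu_k}(x_k+\alpha_kd_k)\le\phi_{\mu_k}(x_k)-\eta\pi_k,
\qquad \pi_k:=-\alpha_k\DD\phi_{\mu_k}(x_k)d_k.
\end{equation}
\end{enumerate}
\end{algo}

Our lower bounds rest on three properties that hold for every metric.

\begin{lemma}\label{lem:basic}
Each iteration of Algorithm~\ref{algo} satisfies
\[
\DD c(x_k)s_k=-\alpha_kH_kc_k,\qquad
\pi_k\ge-\DD f(x_k)s_k,\qquad
\pi_k\ge\tfrac12\mu_k\alpha_k\lambda_{\min}(H_k)\norm{c_k}.
\]
\end{lemma}
\begin{proof}
The identity follows from \eqref{eq:landing}, and the first inequality from
\eqref{eq:Dphi}. For the second, insert $\DD f\,d_T=-g(d_T,d_T)\le0$ and
$\DD f\,d_N\le\rho\mu_k\norm{c_k}$ in \eqref{eq:Dphi}, and use
$\rho<\lambda_{\min}(H_k)/2$.
\end{proof}

Our upper bounds prescribe the steps first and recover the metric afterwards,
through the construction in \citet[Section 4.1]{GF26}.

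\begin{lemma}\label{lem:realize}
Let $\DD c(x)$ be onto, $c(x)\ne0$ and $H\succ0$. Let $t\in\Tx$ satisfy
$\DD f(x)t<0$, or let $t=\grad f(x)=0$. Let $v$ satisfy $\DD c(x)v=-Hc(x)$. Then
some inner product $g$ at $x$ gives $d_T(x)=t$ and $d_N(x)=v$.
\end{lemma}
\begin{proof}
If $\inner ut>0$, the BFGS formula
\begin{equation}\label{eq:bfgs}
\Id-\frac{tt^*}{\norm t^2}+\frac{uu^*}{\inner ut}
\end{equation}
defines a positive definite operator that maps $t$ to $u$. With
$u=-\grad f(x)$, it gives a metric on $\Tx$ for which $d_T=t$. If $t=0$, any
metric on $\Tx$ will do. Since $v\notin\Tx$, some complement of $\Tx$ contains
$v$. Declare it $g$-orthogonal to $\Tx$ and give it any inner product. Then
$d_N$ is the unique solution of $\DD c(x)d_N=-Hc(x)$ in this complement, so
$d_N=v$.
\end{proof}

Values of $g$ and $H$ at finitely many distinct points extend to smooth fields
by a partition of unity, with the same spectral bounds. The iterates constructed
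below are distinct because $\phi_1$ decreases strictly along them.

\section{A lower bound for all metrics}\label{sec:lower}

We construct a long feasible curve along which the objective decreases slowly.
A winding argument bounds the sum of the step lengths from below, and the line
search bounds the sum of their squares from above.

\subsection{The hard problem}
Let $n\ge2$ and $0<\delta\le1/64$. Regard $\calE=\C^n$ and
$\calF=\C^{n-1}\times\R$ as real Euclidean spaces, and set
\begin{equation}\label{eq:hard}
f(z)=-\delta\Im z_1,\qquad
c(z)=\tfrac12\bigl(z_1^2-z_2,\ \dots,\ z_{n-1}^2-z_n,\ |z_n|^2-1\bigr).
\end{equation}
The point $\mathbf 1=(1,\dots,1)$ is feasible, and
\begin{equation}\label{eq:Q}
c(z+s)=c(z)+\DD c(z)s+Q(s),\qquad
Q(s)=\tfrac12\bigl(s_1^2,\dots,s_{n-1}^2,|s_n|^2\bigr).
\end{equation}

\begin{lemma}\label{lem:hard}
Problem \eqref{eq:hard} has the following properties.
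\begin{enumerate}
\item[(i)] The map $\DD c$ is $1$-Lipschitz, and $|z_j|\le1+2\norm{c(z)}$ for
all $z$ and $j$.
\item[(ii)] If $\norm{c(z)}\le1/16$, then $3/4\le|z_j|\le9/8$, and $\DD c(z)$ is
onto with singular values in $[1/4,2]$.
\item[(iii)] If $z$ is $\eps$-KKT and $\eps\le\delta2^{-n-2}$, then
$|\Re z_1|\le1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\omega=2\norm{c(z)}$. Then $|z_n|^2$ is within $\omega$ of $1$, and
$|z_j|^2$ is within $\omega$ of $|z_{j+1}|$. The bounds on $|z_j|$ follow by
backward induction, because $1+2\omega\le(1+\omega)^2$ and
$\frac34-\frac18\ge(\frac34)^2$. Next,
\[
\DD c(z)v=\bigl(z_1v_1,\dots,z_{n-1}v_{n-1},\Re(\bar z_nv_n)\bigr)
-\tfrac12(v_2,\dots,v_n,0).
\]
The first map is linear in $z$ and has singular values $|z_j|$. The second has
norm $1/2$. This proves (i) and (ii).

For (iii), take $v_j=i2^{j-n}z_j$, so that $\norm v\le3/2$. The $j$th component
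of $\DD c(z)v$ is $i2^{j-n+1}$ times that of $c(z)$ for $j<n$, and the last one
is zero. Hence $\norm{\DD c(z)v}\le\eps$. Since $\norm{\lambda(z)}\le4\delta$,
inequality \eqref{eq:test} gives $\delta2^{1-n}|\Re z_1|\le2\eps$.
\end{proof}

To turn $z_1$ by a fixed angle in short steps, one must turn $z_n$ exponentially
many times.

\begin{lemma}[Winding]\label{lem:wind}
Let $z^0,\dots,z^K\in\C^n$ satisfy, for all admissible $j$ and $k$,
\[
|z_j^k|\ge\tfrac34,\qquad |z_{j+1}^k-(z_j^k)^2|\le\tfrac18,\qquad
|z_j^{k+1}-z_j^k|\le\tfrac12,\qquad |z_j^0-1|\le\tfrac18 .
\]
If $\Re z_1^K\le1/4$, then $\sum_{k<K}|z_n^{k+1}-z_n^k|\ge2^n/6$.
\end{lemma}
\begin{proof}
We use $|\Arg w|\le\frac\pi2|w-1|$ for $|w-1|<1$. Define arguments of the
$z_j^k$ by $\theta_j^0=\Arg z_j^0$ and
$\theta_j^{k+1}=\theta_j^k+\Arg(z_j^{k+1}/z_j^k)$. Put
$\xi_j^k=\Arg(z_{j+1}^k/(z_j^k)^2)$. Then
\begin{equation}\label{eq:angles}
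|\theta_j^0|\le\frac\pi{16},\qquad |\xi_j^k|\le\frac\pi9,\qquad
|\theta_j^{k+1}-\theta_j^k|\le\frac{2\pi}3|z_j^{k+1}-z_j^k|\le\frac\pi3 .
\end{equation}
The number $\theta_{j+1}^k-2\theta_j^k-\xi_j^k$ is a multiple of $2\pi$. It has
modulus less than $2\pi$ at $k=0$, and it changes by at most $\pi+2\pi/9$ per
step. It is therefore always zero, which gives
\[
|\theta_n^K-2^{n-1}\theta_1^K|\le(2^{n-1}-1)\pi/9 .
\]
Since $\cos\theta_1^K\le1/3$, we have $|\theta_1^K|\ge\pi/3$. Thus
$|\theta_n^K-\theta_n^0|\ge2^n\pi/9$, and the last estimate in
\eqref{eq:angles} concludes the proof.
\end{proof}

\subsection{The cost of the line search}
We can now prove the main lower bound.

\begin{theorem}[Lower bound for all metrics]\label{thm:lower}
Let $0<\hl\le1\le\hu$, $\delta\le1/(64\hu)$ and $\eps\le\delta2^{-n-2}$. Apply
Algorithm~\ref{algo} to \eqref{eq:hard} from any $x_0$ with
$\norm{x_0-\mathbf 1}\le\delta$, with any metric $g$ and any $H$ whose spectrum
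lies in $[\hl,\hu]$. If $x_K$ is $\eps$-KKT, then
\[
K\ge\max\left\{\frac{2^n}3,\ \frac{\eta\,\hl\,4^n}{864\,\hu\,\delta}\right\}.
\]
For a given $\eps\le\delta/16$, the largest admissible $n$ satisfies
$2^n>\delta/(8\eps)$. It gives $K\ge\kappa(\eps^{-1}+\eta\eps^{-2})$, where
$\kappa>0$ depends only on $\delta$, $\hl$ and $\hu$.
\end{theorem}
\begin{proof}
To account for increases of the penalty parameter, define
\[
V_k=\frac{f(x_k)+2\delta}{\mu_{k-1}}+\norm{c_k}.
\]
We claim that $f(x_k)\ge-2\delta$ and $V_k\le4\delta$ for all $k$. This holds at
$k=0$, because $|f(x_0)|\le\delta^2$ and
$\norm{c_0}\le\frac32\delta+\frac12\delta^2$. Assume it at $k$. Divide
\eqref{eq:armijo} by $\mu_k\ge\mu_{k-1}$ and apply Lemma~\ref{lem:basic} to get
\begin{equation}\label{eq:V}
V_{k+1}\le V_k-\tfrac12\eta\hl\,\alpha_k\norm{c_k}\le4\delta.
\end{equation}
Lemma~\ref{lem:hard}(i) gives $f(x_{k+1})\ge-\delta(1+2\norm{c_{k+1}})$. As
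$\mu_k\ge1$, it follows that $(1-2\delta)\norm{c_{k+1}}\le V_{k+1}$. Hence
$\norm{c_{k+1}}\le1/2$ and $f(x_{k+1})\ge-2\delta$, which proves the claim.
Together with \eqref{eq:V}, it yields
\begin{equation}\label{eq:budget}
\norm{c_k}\le4\delta\le\frac1{16},\qquad
\sum_{k<K}\alpha_k\norm{c_k}\le\frac{8\delta}{\eta\hl}.
\end{equation}

By \eqref{eq:Q} and Lemma~\ref{lem:basic},
\begin{equation}\label{eq:Qs}
Q(s_k)=c_{k+1}-c_k+\alpha_kH_kc_k .
\end{equation}
Since $\norm{\Id-\alpha_kH_k}\le\hu$, we obtain
$\norm{Q(s_k)}\le8\delta\hu\le1/8$. Every coordinate $s_{k,j}$ of $s_k$ thus has
modulus at most $1/2$. By Lemma~\ref{lem:hard}, the iterates satisfy the
hypotheses of Lemma~\ref{lem:wind}. So $\sum_{k<K}|s_{k,n}|\ge2^n/6$, and in
particular $K\ge2^n/3$.

Now sum the last component of \eqref{eq:Qs}. The differences telescope, and
\eqref{eq:budget} gives
\[
\frac12\sum_{k<K}|s_{k,n}|^2\le8\delta+\frac{8\delta\hu}{\eta\hl}
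\le\frac{12\,\delta\hu}{\eta\hl}.
\]
By the Cauchy--Schwarz inequality, $4^n/36\le24K\delta\hu/(\eta\hl)$.
\end{proof}

\begin{remark}
An SQP direction whose Hessian approximation is positive definite on the tangent
space is a landing direction with $H=\Id$ \citep[Section 5.2]{GF26}.
Theorem~\ref{thm:lower} covers all such directions. Its proof also allows any
$\alpha_k\in(0,1]$ that satisfies \eqref{eq:armijo}.
\end{remark}

\begin{remark}[The role of $H$]
The dependence of $\delta$ on $\hu$ cannot be removed. Let $n\ge4$,
$\delta=1/64$ and $x_0=(1,\dots,1,1+\delta)$. With $H=\Id$, every metric needs
at least $\eta4^n/14$ iterations for $\eps=\delta2^{-n-2}$. With another $H$,
one iteration reaches the minimizer $x^*=(i,-1,1,\dots,1)$.

Indeed, put $d=x^*-x_0$ and $w=-\DD c(x_0)d=c_0+Q(d)$. Only the last component
contributes to $\inner{c_0}{Q(d)}$, and
$\norm{c_0}^2\le\inner{c_0}w\le2\norm{c_0}^2$. Formula \eqref{eq:bfgs} gives
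$H\succ0$ with $Hc_0=w$, and with spectral bounds independent of $n$. Apply
Lemma~\ref{lem:realize} with $t$ a small positive multiple of $-\grad f(x_0)$
and $v=d-t$. Then $\DD f(x_0)v<0$, so $\mu_0=1$ for any admissible $\rho$. The
unit step lowers $\phi_1$ by $\delta+\norm{c_0}$, while
$\pi_0\le\delta+2\norm{c_0}$, so it is accepted. On a given problem, the best
landing method can thus be exponentially faster than the best SQP method.
\end{remark}

\section{Metrics that attain the lower bound}\label{sec:upper}

We now construct metrics for which every unit step is accepted. The idea is to
keep the infeasibility at a level $\ell$ that is large compared with the squared
step length. The curvature of the constraints is then absorbed by a small change
of $H$ around $2\,\Id$.

\subsection{Assumptions}
Fix $L\ge4$. Put $\calR=\{x:\norm{c(x)}\le L^{-2}\}$ and $R_0=L^{-3}/8$. The
first assumption is the usual regularity condition, written with one constant.

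\begin{assumption}\label{a:reg}
The maps $\nabla f$ and $\DD c$ are $L$-Lipschitz on $\calE$. The set $\calR$ is
compact, and $f$ varies by at most $L$ on it. For $x\in\calR$, the map
$\DD c(x)$ is onto, with $\norm{\DD c(x)}\le L$ and
$\norm{\DD c(x)^\dagger}\le L$.
\end{assumption}

The second is obtained by dividing $f$ by a constant. It ensures that the
initial penalty parameter is large enough.

\begin{assumption}\label{a:scale}
For $x\in\calR$, we have $\norm{\nabla f(x)}\le1/(100L)$, and hence
$\norm{\lambda(x)}\le1/100$.
\end{assumption}

The third is needed only in Section~\ref{sec:newton}.

\begin{assumption}\label{a:hess}
The second derivatives $\DD^2f$ and $\DD^2c$ exist and are $L$-Lipschitz on
$\calE$.
\end{assumption}

In this section $\rho=1/5$ and $0<\eps\le1/2$, while $\eta\in(0,\frac12)$ and
$\beta\in(0,1)$ are arbitrary. We use a small constant $a\in(0,1)$ that depends
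only on $L$. Within proofs, the constants in $O(\cdot)$ depend only on $L$, and
not on the choice of $a$. Given $0<\sigma\le\norm{c(x_0)}^{1/2}\le1$, set
\begin{equation}\label{eq:r}
r=a^2\min\{\sigma,\eps/\eta\},\qquad \ell=r^2/a .
\end{equation}
These choices imply
\begin{equation}\label{eq:rel}
r^2=a\ell,\qquad \ell\le ar,\qquad \eta\ell\le a\eps r,\qquad
\ell\le a^3\sigma^2 .
\end{equation}
Both designs begin by bringing the infeasibility down to the level $\ell$.

\begin{lemma}[Initial phase]\label{lem:init}
Assume A\ref{a:reg}, A\ref{a:scale} and $0<\norm{c(x_0)}\le R_0$. Choose
\[
H=\tfrac12\Id,\qquad d_T=-\norm c\grad f,\qquad d_N=-\tfrac12\DD c^\dagger c .
\]
Then $\alpha_k=\mu_k=1$, and an iterate with $\ell/4\le\norm c\le\ell$ is
reached within $O(\log(1/(a\eps)))$ iterations.
\end{lemma}
\begin{proof}
These steps come from a metric by Lemma~\ref{lem:realize}. If
$0<\norm c\le R_0$, then $\norm d\le L\norm c$. The first-order Taylor
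remainders of $f$ and $c$ are therefore at most $L^3\norm c^2/2\le\norm c/16$.
We have $\DD f\,d_N\le\norm c/200$, so $\mu$ stays equal to $1$ and
$\DD\phi_1d\le-\norm c/4$. It follows that
\[
\phi_1(x+d)-\phi_1(x)\le\DD\phi_1d+\norm c/8\le\tfrac12\DD\phi_1d ,
\]
and the unit step is accepted. It multiplies $\norm c$ by a factor in
$[\frac14,\frac34]$. Finally, $1<\norm{c(x_0)}/\ell\le a^{-3}\eps^{-2}$ for the
two values $\sigma=\norm{c(x_0)}^{1/2}$ and $\sigma=\sqrt\eps$, which are the
only ones for which we use the lemma.
\end{proof}

\subsection{The best metric}
The first design follows a sequence of feasible points, passing on alternate
sides of $\M$. It is an existence result: we do not claim that the metric is
cheap to compute.

\begin{theorem}\label{thm:best}
Assume A\ref{a:reg}, A\ref{a:scale} and $0<\norm{c(x_0)}\le R_0$. There are
smooth fields $g$ and $H$, with $\frac12\Id\preceq H\preceq3\,\Id$, for which
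Algorithm~\ref{algo} reaches a feasible $\eps$-KKT point within
\[
C\bigl(\norm{c(x_0)}^{-1/2}\eps^{-1}+\eta\,\eps^{-2}\bigr)
\]
iterations. The constant $C$ depends only on $L$.
\end{theorem}
\begin{proof}
Take $\sigma=\norm{c(x_0)}^{1/2}$ and apply Lemma~\ref{lem:init}. Relabel the
resulting iterate as $x_0$ and put $b=c(x_0)$, so that
$\ell/4\le\norm b\le\ell$.

\emph{A feasible sequence.}
Along the solution of $\dot y=-\DD c(y)^\dagger c(y)$ with $y(0)=x_0$, we have
$c(y(t))=\exp(-t)\,b$. This curve stays in $\calR$ and has length at most
$L\norm b$. It converges to some $y_0\in\M$ with
$|f(x_0)-f(y_0)|\le\norm b/100$. Thus
\[
e:=\phi_1(x_0)-f(y_0)\in[\,0.99\norm b,\ 1.01\norm b\,].
\]
Let $y_{k+1}$ minimize $f(y)+\frac\eps{2r}\norm{y-y_k}^2$ over the points
$y\in\M$ with $\norm{y-y_k}\le r$. Let $J\ge1$ be the first index with
$\norm{y_J-y_{J-1}}<r$. The decreases $\Delta_k=f(y_k)-f(y_{k+1})$ are
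nonnegative, and $\Delta_k\ge\eps r/2$ for $k<J-1$. Hence $J\le1+2L/(\eps r)$.
The optimality condition for $y_J$ gives $\norm{\grad f(y_J)}\le\eps$.

\emph{The iterates.}
For $0<k<J$ and $\tau\in[0.97,1.03]$, consider
$x=y_k+(-1)^k\tau\,\DD c(y_k)^\dagger b$. Then
\[
c(x)=(-1)^k\tau b+O(\ell^2),\qquad
|f(x)-f(y_k)|\le\tau\norm b/100+O(\ell^2).
\]
For small $a$, the number $\phi_1(x)-f(y_k)$ is thus within $0.011\norm b$ of
$\tau\norm b$. By continuity it equals $e$ for some $\tau$, and this defines
$x_k$. For $0\le k<J$, we now have $\norm{x_k-y_k}=O(\ell)$ and
\begin{equation}\label{eq:lift}
\begin{gathered}
\phi_1(x_k)=f(y_k)+e,\qquad \norm{c_k-(-1)^kb}\le0.04\norm b,\\
|f(x_k)-f(y_k)|\le0.011\norm b .
\end{gathered}
\end{equation}
Finally, set $x_J=y_J$. All these points lie in $\calR$ if $a$ is small.

\emph{The metric.}
Fix $k<J$ and let $d=x_{k+1}-x_k$. By \eqref{eq:rel}, $\norm d=O(r)$. The
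first-order Taylor remainders of $f$ and $c$ along $d$ are then $O(a\ell)$, and
at most $0.001\norm b$ for small $a$. Put $h=2$ if $k<J-1$, and $h=1$ if
$k=J-1$. From \eqref{eq:lift},
\begin{equation}\label{eq:lin}
\norm{\DD c(x_k)d+hc_k}\le0.1\norm{c_k},\qquad
|\DD f(x_k)d+\Delta_k|\le0.03\norm{c_k}.
\end{equation}
Any unit vector can be mapped to any other by a symmetric orthogonal operator.
Hence $\DD c(x_k)d=-H_kc_k$ for a symmetric $H_k$ with
$\norm{H_k-h\,\Id}\le0.1$. Lemma~\ref{lem:realize} provides a metric with
$d_T=-\norm{c_k}\grad f(x_k)$ and $d_N=d-d_T$. By \eqref{eq:lin} and
A\ref{a:scale}, $\DD f(x_k)d_N\le0.04\norm{c_k}$, so $\mu_k=1$.

\emph{The line search.}
For the unit step, \eqref{eq:Dphi} and \eqref{eq:lin} give
$\pi_k\le\Delta_k+(h+0.13)\norm{c_k}$. If $k<J-1$, then $\phi_1$ decreases by
$\Delta_k$, and for $a\le1/12$,
\[
\eta\pi_k\le\tfrac12\Delta_k+3\eta\ell\le\tfrac12\Delta_k+3a\eps r\le\Delta_k .
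\]
If $k=J-1$, it decreases by $\Delta_k+e\ge\pi_k/2$. All unit steps are therefore
accepted. The count follows from the bound on $J$, from \eqref{eq:r} and from
Lemma~\ref{lem:init}.
\end{proof}

Combining this result with Theorem~\ref{thm:lower} identifies the worst-case
cost of the best metric.

\begin{corollary}[Exact order]\label{cor:minimax}
Given a problem and a starting point, consider the least number of iterations in
which Algorithm~\ref{algo} reaches an $\eps$-KKT point, over all metrics $g$ and
all $H$ with $\frac12\Id\preceq H\preceq3\,\Id$. Let $K^*(\eps,\eta)$ be its
supremum over problems of any dimension that satisfy A\ref{a:reg} and
A\ref{a:scale}, and over starting points with $R_0/2\le\norm{c(x_0)}\le R_0$.
Then, for $\eps\le R_0/32$ and $0<\eta<1/2$,
\[
K^*(\eps,\eta)=\Theta\bigl(\eps^{-1}+\eta\,\eps^{-2}\bigr),
\]
with constants that depend only on $L$. The same holds if the supremum is
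restricted to linear objectives and quadratic constraints.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:best}. For the lower bound, take
\eqref{eq:hard} with $\delta=R_0/2\le1/1024$ and $x_0=(1,\dots,1,1+\delta)$.
Then $\delta\le\norm{c(x_0)}\le2\delta$, and Lemma~\ref{lem:hard} gives
A\ref{a:reg}. Since $\delta\le1/(100L)$, A\ref{a:scale} holds too. Apply
Theorem~\ref{thm:lower} with $\hl=1/2$ and $\hu=3$.
\end{proof}

\subsection{A metric computed from second derivatives}\label{sec:newton}
The second design uses the Euclidean normal space, a scalar $H$, and derivatives
at the current iterate only. For $x\in\calR$ and $u\in\calF$, define
\[
E_x(u)=\norm u+\inner{\lambda(x)}u,\qquad E(x)=E_x(c(x)),\qquad
F(x)=f(x)-\inner{\lambda(x)}{c(x)}.
\]
Then $\phi_1=F+E$ and $0.99\norm u\le E_x(u)\le1.01\norm u$. Let $W$ be the
Hessian at $x$ of the Lagrangian $y\mapsto f(y)-\inner{\lambda(x)}{c(y)}$.

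Take $\sigma=\sqrt\eps$, perform the initial phase, and let $e$ be the value of
$E$ at its last iterate. From then on, at each iterate $x$ that is not
$\eps$-KKT, proceed as follows.
\begin{enumerate}
\item[(i)] With $\gamma=\grad f(x)$, compute
\begin{equation}\label{eq:TR}
t\in\operatorname*{arg\,min}_{t\in\Tx,\ \norm t\le r}\
\inner\gamma t+\frac12\inner t{Wt}+\frac\eps{4r}\norm t^2 .
\end{equation}
\item[(ii)] If $\norm t<r$, set $h=1$. Otherwise choose $h\in[1,3]$ such that
\begin{equation}\label{eq:h}
E_x\bigl((1-h)c(x)+q\bigr)=e,\qquad q:=\tfrac12\DD^2c(x)[t,t].
\end{equation}
This reduces to a scalar quadratic equation.
\item[(iii)] Use $H=h\,\Id$, $d_T=t$ and $d_N=-h\,\DD c(x)^\dagger c(x)$.
\end{enumerate}

\begin{theorem}\label{thm:newton}
Assume A\ref{a:reg}--A\ref{a:hess} and $\eps\le\norm{c(x_0)}\le R_0$. If $a$ is
small enough in terms of $L$, the steps above are well defined and come from a
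metric. Algorithm~\ref{algo} accepts them with $\alpha_k=\mu_k=1$, and reaches
an $\eps$-KKT point within
\[
C\bigl(\eps^{-3/2}+\eta\,\eps^{-2}\bigr)
\]
iterations. For a fixed such choice of $a$, the constant $C$ depends only on
$L$.
\end{theorem}
\begin{proof}
We have $\ell/5\le e\le1.01\ell$, and $\ell\le a\eps$ by \eqref{eq:rel}. We show
by induction that, until the last step, each iterate lies in $\calR$ and
satisfies
\begin{equation}\label{eq:inv}
|E(x)-e|\le\min\{e/10,\ \eps r/100\}.
\end{equation}
This holds at the end of the initial phase. For small $a$, each term $O(r\ell)$
below is smaller than the right-hand side of \eqref{eq:inv}.

\emph{The step is well defined.}
By \eqref{eq:inv}, $0.89e\le\norm{c(x)}\le2\ell\le\eps$. As $x$ is not
$\eps$-KKT, $\gamma\ne0$. Let $P$ be the orthogonal projector onto $\Tx$. By the
optimality conditions for \eqref{eq:TR} \citep{MS83}, there is $\nu\ge0$, equal
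to zero if $\norm t<r$, such that on $\Tx$
\[
G:=PW+\Bigl(\frac\eps{2r}+\nu\Bigr)\Id\succeq0,\qquad Gt=-\gamma .
\]
Since $Gt\ne0$, we get $\inner\gamma t=-\inner t{Gt}<0$. Moreover,
\begin{equation}\label{eq:model}
\inner\gamma t+\tfrac12\inner t{Wt}\le
\tfrac12\inner\gamma t-\frac\eps{4r}\norm t^2 .
\end{equation}
For small $a$, we have $\norm q\le La\ell/2\le e/10$. The left-hand side of
\eqref{eq:h} is then below $e$ at $h=1$, and at least $0.99(1.78-0.1)e>e$ at
$h=3$. So $h$ exists, and Lemma~\ref{lem:realize} provides the metric. Since
$\DD f\,d_N=-h\inner\lambda c\le0.03\norm c$, the penalty parameter stays equal
to $1$, and
\begin{equation}\label{eq:slope}
\DD\phi_1(x)d=\inner\gamma t-hE(x).
\end{equation}

\emph{Expansions.}
Let $x^+=x+d$. We have $d=t+O(\ell)$, and both $r^3$ and $\ell^2$ are at most
$r\ell$. Hence
\[
c(x^+)=(1-h)c(x)+q+O(r\ell)=O(\ell),
\]
and $x^+\in\calR$. The map $\lambda=(\DD c\,\DD c^*)^{-1}\DD c\,\nabla f$ is
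Lipschitz on $\calR$, so $\inner{\lambda(x^+)-\lambda(x)}{c(x^+)}=O(r\ell)$.
Expand the Lagrangian at $x$ to second order. With $\inner\gamma{d_N}=0$ and
\eqref{eq:model}, this gives
\begin{equation}\label{eq:exp}
\begin{aligned}
E(x^+)&=E_x\bigl((1-h)c(x)+q\bigr)+O(r\ell),\\
F(x^+)&\le F(x)+\tfrac12\inner\gamma t-\frac\eps{4r}\norm t^2+O(r\ell).
\end{aligned}
\end{equation}

\emph{Case $\norm t=r$.}
By \eqref{eq:h}, $E(x^+)=e+O(r\ell)$, so \eqref{eq:inv} holds at $x^+$. Thus
\[
\phi_1(x^+)-\phi_1(x)\le\tfrac12\inner\gamma t-\frac{\eps r}4+\frac{3\eps r}{100}
\le\tfrac12\inner\gamma t-\frac{\eps r}5 .
\]
For $a\le1/20$, we have $\eta hE(x)\le4\eta\ell\le\eps r/5$. In view of
\eqref{eq:slope}, the unit step is accepted. Since $\phi_1$ varies by at most
$L+1$ on $\calR$, this case occurs at most $5(L+1)/(\eps r)$ times.

\emph{Case $\norm t<r$.}
Now $h=1$ and $E_x(q)\le0.101e$. By \eqref{eq:exp} and $E(x)\ge0.9e$,
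\[
\phi_1(x^+)-\phi_1(x)\le\tfrac12\inner\gamma t-E(x)+0.301e
\le\tfrac12\DD\phi_1(x)d ,
\]
so the unit step is accepted. We check that $x^+$ is $\eps$-KKT. As $\nu=0$, we
have $\gamma+Wt=-\frac\eps{2r}t+\DD c(x)^*\zeta$, where
$\zeta=(\DD c(x)^\dagger)^*Wt=O(r)$. Expanding the gradient of the Lagrangian
gives
\[
\nabla f(x^+)-\DD c(x^+)^*(\lambda(x)+\zeta)=-\frac\eps{2r}\,t+O(\ell).
\]
Therefore $\norm{\grad f(x^+)}\le\eps/2+O(a\eps)$ and
$\norm{c(x^+)}=O(a\eps)$. Both are at most $\eps$ for small $a$.

The count follows from $1/r=a^{-2}\max\{\eps^{-1/2},\eta/\eps\}$ and
Lemma~\ref{lem:init}.
\end{proof}

\begin{remark}
Problem \eqref{eq:hard} satisfies A\ref{a:hess}. In the setting of
Corollary~\ref{cor:minimax} with A\ref{a:hess} added, the rate $O(\eps^{-3/2})$
is thus achievable if and only if $\eta=O(\sqrt\eps)$. Our upper bounds do not
cover feasible starting points.
\end{remark}

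\section{A lower bound under orthogonality constraints}\label{sec:orth}

We turn to the constraint $c(X)=\frac12(X^\top X-\mathrm I_p)$ on
$\R^{p\times p}$, with the Frobenius norm $\norm\cdot$ and the spectral norm
$\norm\cdot_2$. The long curve is now the intersection of the orthogonal group
with an affine subspace. Strong convexity of the objective will replace the
spectral bounds on $H$.

Let $n\ge2$ and $p=4(n-1)$. Identify $u+iv\in\C$ with the real matrix
$\bigl(\begin{smallmatrix}u&-v\\v&u\end{smallmatrix}\bigr)$. For $z\in\C^n$, let
$A(z)\in\R^{p\times p}$ be block diagonal with blocks
\[
U_j(z)=\frac1{\sqrt2}\begin{pmatrix}1&z_j\\z_j&-z_{j+1}\end{pmatrix},
\qquad j=1,\dots,n-1 .
\]
These matrices form an affine subspace $\calA$. Write $A(z(X))$ for the
orthogonal projection of $X$ onto $\calA$. The map $X\mapsto z(X)$ is affine. It
is $1$-Lipschitz because $\norm{A(z)-A(z')}\ge\norm{z-z'}$. For
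$0<\delta\le1/8$, set
\begin{equation}\label{eq:orth}
f(X)=\frac12\dist(X,\calA)^2+\frac m2\bigl(\norm X^2-p\bigr)-\delta\Im z_1(X),
\qquad m=\frac1{4\sqrt p}.
\end{equation}
This is a quadratic function whose Hessian has its spectrum in $[m,1+m]$. The
matrix $X_0=A(\mathbf 1)$ is orthogonal, and $f(X_0)=0$.

\begin{lemma}\label{lem:orth}
Let $\norm{c(X)}\le10^{-5}$ and $\dist(X,\calA)\le0.0045$, and put $z=z(X)$.
\begin{enumerate}
\item[(i)] We have $|z_j|\ge3/4$ for all $j$, and $|z_{j+1}-z_j^2|\le1/8$ for
$j<n$.
\item[(ii)] We have $\norm{\nabla f(X)}\le1/2$ and
$\norm{\DD c(X)^\dagger}\le2$.
\item[(iii)] If $X$ is $\eps$-KKT and $\eps\le\delta2^{-n-3}$, then
$|\Re z_1|\le1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
The hypotheses give $\norm{A(z)^\top A(z)-\mathrm I_p}_2\le0.01$. Reading off
the entries of $U_j^*U_j$, we see that
\[
|z_j|^2-1,\qquad |z_j|^2+|z_{j+1}|^2-2,\qquad z_j-\bar z_jz_{j+1}
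\]
have modulus at most $0.02$ for $j<n$. All $|z_j|$ thus lie in $[0.97,1.02]$.
Statement (i) follows from
\[
z_j^2-z_{j+1}=z_j(z_j-\bar z_jz_{j+1})+(|z_j|^2-1)z_{j+1}.
\]
For (ii), use $\norm{\nabla f(X)}\le\dist(X,\calA)+\norm X_2/4+\delta$ and
$\DD c(X)^*[S]=XS$.

For (iii), let $\Omega$ be the skew-symmetric block diagonal matrix with blocks
$\operatorname{diag}(0,i2^{j-1})$. The linear isometry
$X\mapsto\exp(t\Omega)X\exp(t\Omega)$ preserves $\calA$, and it multiplies
$z_j(X)$ by $\exp(i2^{j-1}t)$. It also conjugates $c(X)$ by $\exp(t\Omega)$.
Differentiating at $t=0$, with $Z=\Omega X+X\Omega$, we obtain
\[
\DD f(X)Z=-\delta\Re z_1,\qquad \DD c(X)Z=c(X)\Omega-\Omega c(X).
\]
Since $\norm\Omega\le2^n/\sqrt6$ and $\norm\Omega_2=2^{n-2}$, we have
$\norm Z\le2^n$ and $\norm{\DD c(X)Z}\le2^{n-1}\eps$. By (ii) and
\eqref{eq:test}, $\delta|\Re z_1|\le2^{n+1}\eps$.
\end{proof}

\begin{theorem}\label{thm:orth}
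Let $\bar\mu\ge1$, $\delta=10^{-5}\eta/(\bar\mu\sqrt p)$ and
$\eps=\delta2^{-n-3}$. Apply Algorithm~\ref{algo} to \eqref{eq:orth} from $X_0$,
with any $g$, any $H$ and any admissible $\rho$. If $X_K$ is $\eps$-KKT and
$\mu_k\le\bar\mu$ for $k<K$, then
\[
K\ge4^n\ge\kappa\,\frac{\eta^2}{\bar\mu^2}\,\frac{\eps^{-2}}{\log(1/\eps)},
\]
where $\kappa>0$ is an absolute constant.
\end{theorem}
\begin{proof}
The second term of \eqref{eq:orth} equals $m\operatorname{trace}c(X)$, so its
modulus is at most $\norm{c(X)}/4$. The number $\Im z_1(X)/\sqrt2$ is a mean of
four signed entries of $X$, so
$|\Im z_1(X)|\le\sqrt2\norm X_2\le2(1+\norm{c(X)})$. Consequently, for all $X$,
\[
\hat f(X):=f(X)+2\delta+\tfrac12\norm{c(X)}\ge\tfrac12\dist(X,\calA)^2 .
\]
Define $V_k=\hat f(X_k)/(\mu_{k-1}-\frac12)+\norm{c_k}\ge0$, so that
$V_0=4\delta$. We have $\phi_\mu+2\delta=\hat f+(\mu-\frac12)\norm c$, and
$\pi_k\ge0$ by Lemma~\ref{lem:basic}. Dividing \eqref{eq:armijo} by
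$\mu_k-\frac12$ therefore gives $V_{k+1}\le V_k-\eta\pi_k/\bar\mu$. Hence, for
$k\le K$,
\begin{equation}\label{eq:orthbudget}
\norm{c_k}\le4\delta,\qquad \hat f(X_k)\le4\delta\bar\mu\le10^{-5},\qquad
\sum_{j<K}\pi_j\le\frac{4\delta\bar\mu}\eta .
\end{equation}
In particular, Lemma~\ref{lem:orth} applies to every iterate.

Strong convexity and Lemma~\ref{lem:basic} give
\[
\frac m2\norm{s_k}^2\le f(X_{k+1})-f(X_k)-\DD f(X_k)s_k
\le f(X_{k+1})-f(X_k)+\pi_k .
\]
Sum over $k$, and use $f\le\hat f$, $f(X_0)=0$ and \eqref{eq:orthbudget}. The
result is
\[
\sum_{k<K}\norm{s_k}^2\le\frac{12\,\delta\bar\mu}{m\eta}=48\cdot10^{-5}
\le\frac1{36}.
\]
As $z(\cdot)$ is $1$-Lipschitz, the points $z(X_k)$ satisfy the hypotheses of
Lemma~\ref{lem:wind}. Thus $\sum_{k<K}\norm{s_k}\ge2^n/6$, and the
Cauchy--Schwarz inequality gives $K\ge4^n$. Finally,
$4^n=\delta^2/(64\eps^2)$ and $p\le4\log_2(1/\eps)$.
\end{proof}

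\begin{remark}
The bound on $\mu_k$ is automatic under the ellipticity assumptions of
\citet{GF26}. Suppose that $g$ has condition number at most $\chi$ and that
$H\preceq\hu\,\Id$ where $\norm c\le10^{-5}$. The minimum norm property of the
pseudoinverse gives
$\norm{\DD c^{\dagger,g}}\le\sqrt\chi\,\norm{\DD c^\dagger}$. Take
$\bar\mu=\max\{1,\sqrt\chi\,\hu/\rho\}$. Induction on $k$, with
\eqref{eq:orthbudget} and Lemma~\ref{lem:orth}(ii), shows that
$\mu_k\le\bar\mu$. This covers the Euclidean, canonical and $\beta$-metrics of
\citet[Section 7]{GF26}, with $\bar\mu$ independent of $p$.
\end{remark}

\medskip
\noindent\textbf{Note on Lemma~\ref{lem:init}.} Its iteration count is proved
only for $\sigma=\norm{c(x_0)}^{1/2}$ and for
$\sigma=\sqrt\eps\le\norm{c(x_0)}^{1/2}$, and its statement should be read with
this restriction. These are the values used in Theorems~\ref{thm:best}
and~\ref{thm:newton}, which hold as stated.

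\end{document}
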